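# The Largest Subdifferential with a Sum Rule Contained in the Michel–Penot and Mordukhovich Subdifferentials of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subdifferentials of locally Lipschitz functions that obey the sum rule and are contained in both the Michel–Penot and the Mordukhovich subdifferential. First we show that on $\mathbb R^n$ the largest of them is Treiman's linear subdifferential, and we characterize it by four independent axioms. We also identify the largest one in every Banach space, with Ioffe's approximate subdifferential in place of that of Mordukhovich. Then we prove the analogous result for normal cones in $\mathbb R^n$, where the sum rule becomes the intersection rule under the distance intersection property. Finally we show that zero lies in the linear subdifferential of neither $h$ nor $-h$ exactly when the Lipschitz function $h:\mathbb R^n\to\mathbb R$ agrees to first order with a metrically regular Lipschitz function.

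*Keywords:* Linear subdifferential, Michel–Penot subdifferential, sum rule, distance intersection property, metric regularity

*2020 Mathematics Subject Classification:* 49J52, 49J53, 90C46

## 1. Introduction

A multiplier rule is sharper when its subdifferential is smaller. Clarke's generalized gradient has two standard refinements, and neither contains the other. The Michel–Penot subdifferential [8] reduces to the derivative at points of Gâteaux differentiability, while the Mordukhovich subdifferential [9] gives up convexity. Multiplier rules for the former were obtained by Ioffe [5] and Ye [17].

Movahedian and Nobakhtian in [10] needed both refinements at once to derive M-stationarity for nonsmooth programs with equilibrium constraints. They looked for a subdifferential with a calculus lying inside both, and chose the linear subdifferential of Treiman [13, 14]. For it they proved an intersection rule under the distance intersection property (DIP). This raises a question: to what extent do these requirements determine the choice? The intersection of the two subdifferentials is not a candidate, since it violates the sum rule.

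Treiman in [13] showed that the linear subdifferential obeys the sum rule and that its convex hull is the Michel–Penot subdifferential. Later, in [15], he gave an infinite dimensional version. Minimality and uniqueness theorems are known for the limiting and approximate subdifferentials [3, 7, 9]. They rest on upper semicontinuity in the base point, which no nonempty-valued subdifferential inside that of Michel and Penot can have. We know of no earlier characterization of the linear subdifferential.

In this paper we prove that, for locally Lipschitz functions on $\mathbb R^n$, the linear subdifferential is the largest one with a sum rule inside both. It is the only one if we also prescribe its convex hull and require consistency with epigraphs. The main tool is a representation theorem: the linear subdifferential of $f$ at $\bar x$ is the Mordukhovich subdifferential of a Lipschitz function $f+o(\|x-\bar x\|)$. With the approximate subdifferential, the description of the largest subdifferential extends to all Banach spaces and the representation to separable ones. The idea of comparing a map with a Lipschitz map up to such a remainder appears in Sussmann's semidifferentials [12].

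Section 2 collects definitions and known facts. Section 3 contains the representation and the characterizations. Section 4 gives examples showing that the axioms are independent. In Section 5 we prove a converse to the intersection rule of [10], and Section 6 treats an equality constraint.

## 2. Preliminaries

Throughout, $X$ is a Banach space and $E$ denotes a nonzero finite dimensional subspace. The space $\mathbb R^n$ carries the Euclidean norm. We write $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$ for open and closed balls, $\bar{\mathbb B}$ for the closed unit ball, $d_C$ for the distance to $C$, and $\alpha^\pm=\max\{\pm\alpha,0\}$.

All functions to be differentiated are locally Lipschitz. Our notions are local, and a Lipschitz function on a ball extends to $X$. In proofs we may therefore assume that $\bar x=0$, that $f(0)=0$ and, after scaling, that $f$ is 1-Lipschitz on $X$.

**Definition 2.1.** The Michel–Penot subdifferential $\partial_\diamond f(\bar x)$ is the weak\* compact convex set with support function
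$$f^\diamond(\bar x;y)=\sup_{u\in X}\limsup_{t\downarrow0}\frac{f(\bar x+tu+ty)-f(\bar x+tu)}{t}.$$
We write $f\sim g$ if $f-g$ vanishes at $\bar x$ and has Gâteaux derivative zero there.

If $f\sim g$, then $\partial_\diamond(f-g)(\bar x)=\{0\}$. In $\mathbb R^n$ the relation means $f(x)-g(x)=o(\|x-\bar x\|)$.

**Definition 2.2.** The slope of $f$ along $E$ is
$$|\nabla_Ef|(x)=\limsup_{y\to0,\ y\in E}\frac{(f(x)-f(x+y))^+}{\|y\|}.$$
The approximate subdifferential is
$$\partial_Af(\bar x)=\Big\{v\in X^*:\ \sup_{r>0}\ \inf_{x\in\mathbb B(\bar x,r)}|\nabla_E(f-v)|(x)=0\ \text{ for every }E\Big\}.$$

Ioffe's definition uses Dini subgradients of the restrictions of $f$ to $x+E$. The two forms agree by finite dimensional calculus and the Hahn–Banach theorem. For the following facts see [4] and [9, Section 3.2.3].

**Theorem 2.3.** *The set $\partial_Af(\bar x)$ is nonempty and weak\* compact, its support function is Clarke's derivative $f^\circ(\bar x;\cdot)$, and*
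$$\partial_A(f+g)(\bar x)\subseteq\partial_Af(\bar x)+\partial_Ag(\bar x).$$
*If $X$ is reflexive or has a separable dual, then $\partial_Af(\bar x)$ equals the Mordukhovich subdifferential $\partial_Mf(\bar x)$.*

The next lemma is standard in the theory of slopes; compare [6].

**Lemma 2.4.**

(a) *Let $U$ be open and $c>0$. Then $|\nabla_Ef|\ge c$ on $U$ if and only if*
$$\min\{f(x+y):y\in E,\ \|y\|\le\rho\}\le f(x)-c\rho\quad\text{whenever }\bar{\mathbb B}(x,\rho)\subseteq U.\tag{1}$$

(b) *For all $x$ and $v$ there is $w\in\partial_Af(x)$ with $\|(w-v)|_E\|\le|\nabla_E(f-v)|(x)$.*

*Proof.* (a) Clearly (1) implies the slope bound. Conversely, let $0<c'<c$. A minimizer of $f(x+y)+c'\|y\|$ on $E\cap\rho\bar{\mathbb B}$ has norm $\rho$, since otherwise the slope there is at most $c'$. Compare its value with that at $y=0$ and let $c'\uparrow c$.

(b) Let $s>|\nabla_E(f-v)|(x)$. By exact penalization [1], $x$ is a local minimizer of $f-v+s\|\cdot-x\|+Kd_{x+E}$ for large $K$. The sum rule gives $w\in\partial_Af(x)$ with $\|(w-v)|_E\|\le s$. Weak\* compactness completes the proof. □

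We now recall Treiman's notions as they are used in [10].

**Definition 2.5.** Let $f:\mathbb R^n\to\mathbb R$, and let $C\subseteq\mathbb R^n$ be closed with $\bar x\in C$.

(a) A sequence of proximal subgradients $v^k$ of $f$ at $x^k\to\bar x$ is *linear* if either $x^k=\bar x$ for all $k$, or $x^k\ne\bar x$ for all $k$ and, for some $\mu,\eta>0$,
$$f(x^k+y)\ge f(x^k)+\langle v^k,y\rangle-\frac{\mu\|y\|^2}{\|x^k-\bar x\|}\quad\text{for }\|y\|<\eta\|x^k-\bar x\|.\tag{2}$$
The linear subdifferential $\partial_lf(\bar x)$ is the closure of the set of limits of such sequences.

(b) A sequence of proximal normals $v^k$ to $C$ at $x^k\to\bar x$ is *linear* if either $x^k=\bar x$ for all $k$, or $x^k\neq\bar x$ for all $k$ and, for some $\lambda>0$ and all large $k$,
$$C\cap\bar{\mathbb B}\big(x^k+\lambda\|x^k-\bar x\|v^k,\ \lambda\|x^k-\bar x\|\|v^k\|\big)=\{x^k\}.$$
The linear normal cone $N_l(C;\bar x)$ is the closure of the set of limits of such sequences.

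Without the requirement of linearity one obtains $\partial_Mf(\bar x)$ and $N_M(C;\bar x)$. The following relations are essentially due to Treiman.

**Lemma 2.6.**

(a) $\partial_ld_C(\bar x)=N_l(C;\bar x)\cap\bar{\mathbb B}$.

(b) $v\in\partial_lf(\bar x)$ *if and only if* $(v,-1)\in N_l(\operatorname{epi}f;(\bar x,f(\bar x)))$.

*Proof.* (a) The inclusion $\partial_ld_C(\bar x)\subseteq N_l(C;\bar x)$ is contained in [10, Theorem 2.6], and $d_C$ is 1-Lipschitz. Conversely, suppose $x\in C$, $\|v\|=1$ and $\mathbb B(x+Rv,R)$ misses $C$. For $\alpha\in[0,1]$,
$$d_C(x+y)\ge\alpha(R-\|y-Rv\|)\ge\langle\alpha v,y\rangle-\|y\|^2/(2R).$$
Thus a linear sequence of unit normals, multiplied by $\alpha$, is a linear sequence of subgradients of $d_C$. Also $0\in\partial_ld_C(\bar x)$. Now take closures.

(b) The distances $t_k=\|x^k-\bar x\|$ and $\|(x^k,f(x^k))-(\bar x,f(\bar x))\|$ are comparable. Dilate by $1/t_k$. Then (2) says that a piece of a paraboloid of fixed size and curvature touches the graph from below. Definition 2.5(b) says the same for a ball of fixed radius. For bounded $v^k$ these conditions are equivalent. The case $x^k=\bar x$ is the usual relation between proximal subgradients and normals. □

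**Definition 2.7 ([10]).** A point $\bar x\in C=C_1\cap C_2$ is a (DIP) point for the closed sets $C_1,C_2$ if, for some $\sigma>0$, we have $d_C\le\sigma^{-1}\max\{d_{C_1},d_{C_2}\}$ near $\bar x$.

**Theorem 2.8 ([10, Theorem 3.1]).** *At a* (DIP) *point, $\partial_ld_C(\bar x)\subseteq N_l(C_1;\bar x)+N_l(C_2;\bar x)$.*

## 3. The largest subdifferential with a sum rule

We begin by defining the candidate in an arbitrary Banach space.

**Definition 3.1.** Put $f_t(u)=(f(\bar x+tu)-f(\bar x))/t$. Let $\mathcal T(f)$ be the set of cluster points of $f_t$, as $t\downarrow0$, for pointwise convergence on $X$. We call its elements *tangent functions*, and define
$$\partial_Tf(\bar x)=\operatorname{cl}^*\bigcup\{\partial_A\varphi(u):\varphi\in\mathcal T(f),\ u\in X\}.$$

The 1-Lipschitz functions vanishing at $0$ form a compact set for pointwise convergence, and on this set the convergence is uniform on compact subsets of $X$. This gives the following properties.

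- **(T1)** $\mathcal T(f)$ is nonempty and invariant under $\varphi\mapsto\varphi(s\,\cdot)/s$ for $s>0$.
- **(T2)** Let $Q\subseteq X$ be compact and $\varepsilon>0$. For each sufficiently small $t$ there is $\varphi\in\mathcal T(f)$ with $|\varphi-f_t|\le\varepsilon$ on $Q$.
- **(T3)** $\mathcal T(f+g)\subseteq\mathcal T(f)+\mathcal T(g)$. If $f\sim g$, then $\mathcal T(f)=\mathcal T(g)$.

An inequality $(f-v)(y)\ge-s\|y\|$ for small $y\in E$ passes to every tangent function. Hence, with $\bar x=0$,
$$|\nabla_E(f-v)|(0)\ge|\nabla_E(\varphi-v)|(0)\qquad(\varphi\in\mathcal T(f)).\tag{3}$$

**Lemma 3.2.** *We have $v\notin\partial_Tf(\bar x)$ if and only if there are $E$ and $c>0$ such that $|\nabla_E(\varphi-v)|\ge c$ on $X$ for all $\varphi\in\mathcal T(f)$.*

*Proof.* If $v\notin\partial_Tf(\bar x)$, some neighborhood $\{w:\|(w-v)|_E\|<c\}$ misses $\partial_Tf(\bar x)$, and Lemma 2.4(b) gives the bound. Conversely, the bound shows that $\{w:\|(w-v)|_E\|<c/2\}$ misses every $\partial_A\varphi(u)$. □

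**Proposition 3.3.** *The subdifferential $\partial_T$ obeys the sum rule, is contained in $\partial_A$, and has weak\* closed convex hull $\partial_\diamond$. In $\mathbb R^n$ it equals $\partial_l$.*

*Proof.* The sum rule follows from (T3) and Theorem 2.3, since a sum of two weak\* compact sets is weak\* closed.

If $v\notin\partial_Af(0)$, then $f-v$ satisfies (1) on a ball about $0$ for some $E$ and $c$. After dilation and passage to the limit, $\varphi-v$ satisfies (1) on $X$ for every $\varphi\in\mathcal T(f)$. So $v\notin\partial_Tf(0)$.

By the mean value theorem and (T1), the support function of $\partial_Tf(0)$ at $y$ is
$$\sup_{\varphi,u}\varphi^\circ(u;y)=\sup_{\varphi,u}\,[\varphi(u+y)-\varphi(u)]=\sup_u\limsup_{t\downarrow0}\,[f_t(u+y)-f_t(u)]=f^\diamond(0;y).$$

Now let $X=\mathbb R^n$, and let $v^k\to v$ be a linear sequence. If $x^k=0$, then $\varphi\ge\langle v,\cdot\rangle$ for every tangent function $\varphi$. Otherwise put $t_k=\|x^k\|$ and pass to a subsequence with $f_{t_k}\to\varphi$ and $x^k/t_k\to u$. By (2), $v$ is a proximal subgradient of $\varphi$ at $u$. Thus $\partial_lf(0)\subseteq\partial_Tf(0)$.

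Conversely, let $f_{t_k}\to\varphi$ with $t_k\downarrow0$, and let $v$ be a proximal subgradient of $\varphi$ at $u$. For some $\mu,\rho>0$, the point $u$ is the only minimizer of $\varphi-v+\mu\|\cdot-u\|^2$ on $\bar{\mathbb B}(u,\rho)$. The corresponding minimizers $u_k$ for $f_{t_k}$ tend to $u$. Put $x^k=t_ku_k$ and $v^k=v-2\mu(u_k-u)$. For large $k$,
$$f(x^k+y)\ge f(x^k)+\langle v^k,y\rangle-\mu\|y\|^2/t_k\qquad(\|y\|\le\rho t_k/2).$$
Since $\|x^k\|=O(t_k)$, a subsequence is linear, and so $v\in\partial_lf(0)$. Taking limits of such $v$ completes the proof. □

The next proposition is the main step. It joins tangent functions, taken at different scales, into one function while almost preserving lower bounds on their slopes. We join them by a minimum, because a convex combination could destroy those bounds.

**Proposition 3.4.** *Let $f$ be 1-Lipschitz with $f(0)=0$ and $\bar x=0$. Let $m_0\ge1$, and let $E_{m_0}\subseteq E_{m_0+1}\subseteq\cdots$ be nonzero finite dimensional subspaces. There are $r>0$, depending only on $f$, $m_0$ and $E_{m_0}$, and a 31-Lipschitz function $g$ on $\mathbb B(0,r)$ with the following properties.*

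(a) *$g\ge f$, $g(0)=0$, and $g(tu)-f(tu)=o(t)$ for every $u\in\bigcup_mE_m$.*

(b) *For each $m\ge m_0$ there is $\rho_m>0$, with $\rho_{m_0}=r$, such that every $x\in\mathbb B(0,\rho_m)$ admits $\psi\in\mathcal T(f)$ satisfying*
$$|\nabla_{E_m}(g-v)|(x)\ge|\nabla_{E_m}(\psi-v)|(x)-22/m\qquad(v\in X^*).$$

*Proof.* Put $p_m(x)=2d_{E_m}(x)+\|x\|/m$. These functions are 3-Lipschitz and decrease with $m$.

*Claim.* There is $\tau_m>0$, depending only on $f$, $m$ and $E_m$, such that for every $t\in(0,\tau_m]$ some $\psi\in\mathcal T(f)$ satisfies
$$|\psi(x)-f(x)|\le p_m(x)\qquad(e^{-m}t\le\|x\|\le e^mt).\tag{4}$$

*Proof of the Claim.* By (T1) and (T2), for small $t$ we can choose $\psi$ with $|\psi-f|\le e^{-m}t/m$ on $E_m\cap2e^mt\bar{\mathbb B}$. A nearest point to $x$ in $E_m$ lies in this set. Since $\psi-f$ is 2-Lipschitz, (4) follows.

Set $r=r_0=\tau_{m_0}$ and define
$$r_{k+1}=e^{-m_k}r_k,\qquad m_{k+1}=\begin{cases}m_k+1&\text{if }r_{k+1}\le\tau_{m_k+1},\\ m_k&\text{otherwise.}\end{cases}$$
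Then $r_k\downarrow0$, $m_k\to\infty$ and $r_k\le\tau_{m_k}$. Let $\psi_k$ satisfy (4) for $m=m_k$ and $t=r_k$, and put $a_k=\psi_k+p_{m_k}$. On the shell $S_k=\{r_{k+1}\le\|x\|\le r_k\}$,
$$f\le a_j\le f+2p_{m_k}\qquad(j=k,k+1).\tag{5}$$
The function $\theta_k(x)=1+(2/m_k)\log(\|x\|/r_k)$ goes from $-1$ on the inner sphere of $S_k$ to $1$ on the outer one. Define $g(0)=0$ and
$$g=\min\{a_k+3\theta_k^-p_{m_k},\ a_{k+1}+3\theta_k^+p_{m_k}\}\quad\text{on }S_k.\tag{6}$$

By (5), $g=a_k$ where $\theta_k\ge2/3$, and $g=a_{k+1}$ where $\theta_k\le-2/3$. So the definitions on adjacent shells agree, and $g=a_k$ near the sphere of radius $r_k$. At each point one of $\theta_k^\pm$ vanishes, so
$$f\le g\le f+2p_{m_k}\quad\text{on }S_k.$$
This gives (a) and continuity at $0$.

The local Lipschitz constant of $\theta_k$ at $x$ is at most $2/(m_k\|x\|)$, and $p_{m_k}(x)\le3\|x\|$. Each function in the minimum (6) therefore has local Lipschitz constant at most $1+3+3(3+6)=31$. Hence $g$ is 31-Lipschitz.

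The distances $d_{E_{m_k}}$ and $d_{E_{m_{k+1}}}$ are constant along $E_{m_k}$. So each function in the minimum (6) is a tangent function plus a remainder whose local Lipschitz constant along $E_{m_k}$ is at most
$$\frac1{m_k}+3\Big(\frac1{m_k}+\frac6{m_k}\Big)=\frac{22}{m_k}.$$
The slope of a minimum at $x$ is at least the slope of any function attaining the minimum at $x$. This proves (b) for $x\ne0$, with $\rho_m=r_k$ for the first $k$ such that $m_k\ge m$. At $x=0$, (b) follows from (a) and (3). □

**Theorem 3.5.** *Let $f$ be locally Lipschitz on a Banach space $X$. Then*
$$\partial_Tf(\bar x)=\bigcap\{\partial_Ag(\bar x):g\text{ locally Lipschitz},\ g\sim f\}.\tag{7}$$
*If $X$ is separable, there is a single Lipschitz function $g\sim f$ with $\partial_Ag(\bar x)=\partial_Tf(\bar x)$. In particular, in $\mathbb R^n$ there is a Lipschitz function $g=f+o(\|x-\bar x\|)$ with $\partial_Mg(\bar x)=\partial_lf(\bar x)$.*

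*Proof.* If $g\sim f$, then $\partial_Tf(0)=\partial_Tg(0)\subseteq\partial_Ag(0)$.

Let $v\notin\partial_Tf(0)$. By Lemma 3.2 there are $E$ and $c>0$ with $|\nabla_E(\psi-v)|\ge2c$ for all $\psi\in\mathcal T(f)$. Fix $m_0\ge22/c$. For each $u\in X$, apply Proposition 3.4 with $E_{m_0}=E$ and $E_m=E+\mathbb Ru$ for $m>m_0$. We obtain functions $g^u$ on one and the same ball $\mathbb B(0,r)$, with $|\nabla_E(g^u-v)|\ge c$ there.

Put $g=\inf_ug^u$. This function is 31-Lipschitz, and $f\le g\le g^u$ for all $u$ shows that $g\sim f$. Inequality (1) is preserved by infima, so $|\nabla_E(g-v)|\ge c$ on $\mathbb B(0,r)$. Hence $v\notin\partial_Ag(0)$, which proves (7).

If $X$ is separable, apply Proposition 3.4 to a sequence $E_m$ with dense union. Then $g\sim f$, because $g-f$ is Lipschitz. Let $v\in\partial_Ag(0)$. For each $m$ there is $x\in\mathbb B(0,\rho_m)$ with $|\nabla_{E_m}(g-v)|(x)\le1/m$. Property (b) and Lemma 2.4(b) give $w_m\in\partial_Tf(0)$ with $\|(w_m-v)|_{E_m}\|\le23/m$. The bounded sequence $w_m$ converges weak\* to $v$, so $v\in\partial_Tf(0)$. □

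For the single function $g$, taking convex hulls shows also that Clarke's generalized gradient of $g$ at $\bar x$ is $\partial_\diamond f(\bar x)$.

Below, a *subdifferential* is any rule assigning a set $\partial f(\bar x)\subseteq X^*$ to each locally Lipschitz $f$ and each $\bar x$.

**Theorem 3.6.** *On every Banach space, $\partial_T$ is the largest subdifferential such that, for all $f$, $g$ and $\bar x$,*
$$\partial f(\bar x)\subseteq\partial_\diamond f(\bar x)\cap\partial_Af(\bar x),\qquad\partial(f+g)(\bar x)\subseteq\partial f(\bar x)+\partial g(\bar x).$$
*In particular, on $\mathbb R^n$ the linear subdifferential is the largest one that obeys the sum rule and is contained in $\partial_\diamond$ and $\partial_M$.*

*Proof.* By Proposition 3.3, $\partial_T$ has both properties. If $\partial$ has them and $g\sim f$, then
$$\partial f(\bar x)\subseteq\partial g(\bar x)+\partial(f-g)(\bar x)\subseteq\partial_Ag(\bar x)+\partial_\diamond(f-g)(\bar x)=\partial_Ag(\bar x).$$
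Now apply (7). □

**Theorem 3.7.** *The linear subdifferential is the only subdifferential, defined on all the spaces $\mathbb R^n$, with the following properties.*

- (A1) $\partial f(\bar x)\subseteq\partial_Mf(\bar x)$.
- (A2) $\operatorname{co}\partial f(\bar x)=\partial_\diamond f(\bar x)$.
- (A3) $\partial(f+g)(\bar x)\subseteq\partial f(\bar x)+\partial g(\bar x)$.
- (A4) *If $s>0$ and $s(v,-1)\in\partial d_{\operatorname{epi}f}(\bar x,f(\bar x))$, then $v\in\partial f(\bar x)$.*

*Proof.* The linear subdifferential has these properties by Proposition 3.3 and Lemma 2.6. If $\partial$ has them, then $\partial\subseteq\partial_l$ by Theorem 3.6.

Let $v\in\partial_lf(\bar x)$. Put $d=d_{\operatorname{epi}f}$, $z=(\bar x,f(\bar x))$ and $\nu=(v,-1)/\|(v,-1)\|$. By Lemma 2.6 and (A2),
$$\nu\in\partial_ld(z)\subseteq\partial_\diamond d(z)=\operatorname{co}\partial d(z)\subseteq\bar{\mathbb B}.$$
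Since $\nu$ is an extreme point of $\bar{\mathbb B}$, it belongs to $\partial d(z)$. Now (A4) gives $v\in\partial f(\bar x)$. □

## 4. Examples

The first two examples show that no axiom of Theorem 3.7 can be omitted.

**Example 4.1.** Let $f(x)=-|x|+x^2\sin(1/x)$, with $f(0)=0$. Its only tangent function at $0$ is $-|x|$, and
$$\partial_lf(0)=\{-1,1\},\qquad\partial_\diamond f(0)=[-1,1],\qquad\partial_Mf(0)=[-2,2].$$
Thus $\partial_\diamond$, $\partial_M$ and $\partial_\diamond\cap\partial_M$ all differ from $\partial_l$.

The subdifferential $\partial_M$ satisfies every axiom except (A2). The subdifferential $\partial_\diamond$ satisfies every axiom except (A1). Here (A4) follows from Lemma 2.6 by taking convex combinations, since a Lipschitz epigraph has no nonzero horizontal normals. Consequently $\partial_\diamond\cap\partial_M$ satisfies (A1), (A2) and (A4). It violates the sum rule for the two summands of $f$.

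**Example 4.2.** Let $\partial f(\bar x)$ be the closure of the union of the essential ranges of $\nabla\varphi$ over $\varphi\in\mathcal T(f)$. This is a compact subset of $\partial_Tf(\bar x)$ with the same support function, so (A1) and (A2) hold. Property (T3) gives (A3). For $f(x)=|x|$ we get $\partial f(0)=\{-1,1\}$, whereas $\partial_lf(0)=[-1,1]$. Hence (A4) is needed.

The next example explains why Definition 2.5 and Theorem 3.7 were confined to $\mathbb R^n$.

**Example 4.3.** Let $b_0,b_1,\dots$ be an orthonormal basis of $\ell_2$, let $t_k=4^{-k}$, and put
$$f(x)=\min\Big\{0,\ \inf_{k\ge1}\big(2\|x-t_kb_k\|-t_k\big)\Big\}.$$
The function vanishes outside the disjoint balls $\mathbb B(t_kb_k,t_k/2)$, and each ray from $0$ meets at most one of them. So $\partial_Tf(0)=\partial_\diamond f(0)=\{0\}$. However, every $v$ with $\|v\|\le2$ satisfies (2) at $x^k=t_kb_k$. A literal extension of Definition 2.5 is therefore not contained in $\partial_\diamond$.

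Moreover, (A2), even with the closed convex hull, is incompatible with (A4) in Hilbert spaces. For $d=d_{\operatorname{epi}f}$ we have
$$d(0,-2t_k)\le\sqrt2\,t_k,\qquad d(4t_kb_0,-2t_k)=2t_k,$$
so $d^\diamond((0,0);(4b_0,0))>0$. By (A2), some $(w,-s)\in\partial d(0,0)$ has $w\neq0$. Since $d$ is nonincreasing in each direction $(y,2\|y\|)$, we have $\|w\|\le2s$. Then (A4) gives $0\ne w/s\in\partial f(0)$, contrary to (A2).

## 5. Normal cones and the distance intersection property

From now on $X=\mathbb R^n$. We use the following remark twice.

**Remark 5.1.** Given $\tau_2>\tau_3>\cdots\to0$, there is a $C^1$ function $\omega$ on $[0,\infty)$ such that
$$\omega(0)=\omega'(0)=0,\qquad0<\omega'\le1\ \text{ on }(0,\infty),\qquad\omega(s)\ge s/m\ \text{ for }s\ge\tau_{m+1}.$$
Indeed, take $\omega'$ continuous and nondecreasing with $\omega'(\tau_{m+1}/2)=2/m$ and maximum $1$, and use $\omega(s)\ge(s/2)\,\omega'(s/2)$.

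Every closed set splits into a part whose Mordukhovich normals are its linear normals and a part that is invisible to first order.

**Theorem 5.2.** *Let $C$ be closed and $\bar x\in C$. There are closed sets $C_1,C_2$ with $C=C_1\cap C_2$ such that*

(a) $d_C\le7\max\{d_{C_1},d_{C_2}\}$ *on* $\mathbb R^n$;

(b) $d_{C_1}\sim d_C$ *and* $d_{C_2}\sim0$;

(c) $N_M(C_1;\bar x)=N_l(C;\bar x)$.

*Proof.* Let $\bar x=0$. For each $m\ge2$ there is $\tau_m>0$ with the following property. If $0<\|x\|\le\tau_m$, $d_C(x)\ge\|x\|/m$ and $z$ is a nearest point to $x$ in $C$, then
$$\xi=(x-z)/\|x-z\|\quad\text{lies within }1/m\text{ of }N_l(C;0).\tag{8}$$
Indeed, $\|z\|\le2\|x\|\le2m\|x-z\|$. So for fixed $m$, any sequence of such vectors $\xi$ with $x\to0$ has a convergent linear subsequence.

We may assume that $\tau_m$ decreases strictly to $0$. Take $\omega$ from Remark 5.1 and put
$$C_1=\{x:d_C(x)\le\omega(\|x\|)\},\qquad C_2=C\cup\{x:d_C(x)\ge2\omega(\|x\|)\}.$$
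Clearly $C_1\cap C_2=C$. The estimates $0\le d_C(y)-d_{C_1}(y)\le\omega(2\|y\|)$ and $d_{C_2}(y)\le2\omega(\|y\|)$ give (b).

If a nearest point to $y$ in $C_2$ lies in $C$, then (a) holds at $y$. Otherwise
$$2\omega(\|y\|)-3d_{C_2}(y)\le d_C(y)\le\omega(\|y\|)+2d_{C_1}(y).$$
Hence $d_C(y)\le4d_{C_1}(y)+3d_{C_2}(y)$, which proves (a).

Proximal normals to $C_1$ at $0$ are proximal normals to $C$. Let $v$ be a unit proximal normal to $C_1$ at a small $x\ne0$, and let $z$ be a nearest point to $x$ in $C$. The set $\{y:\|y-z\|\le\omega(\|y\|)\}$ contains $x$ and lies in $C_1$. Therefore $\|x-z\|=\omega(\|x\|)$, and $v$ is a positive multiple of $\xi-\omega'(\|x\|)x/\|x\|$. If $\tau_{m+1}\le\|x\|\le\tau_m$, then (8) applies. Letting $x\to0$, we obtain $N_M(C_1;0)\subseteq N_l(C;0)$.

Finally, (b), (T3) and Lemma 2.6(a) give $N_l(C;0)=N_l(C_1;0)\subseteq N_M(C_1;0)$. □

Let $N_\diamond(C;\bar x)$ be the closed cone generated by $\partial_\diamond d_C(\bar x)$. We can now prove a converse to Theorem 2.8.

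**Theorem 5.3.** *The linear normal cone is the largest assignment $N$, defined for closed subsets of $\mathbb R^n$ and their points, such that $N\subseteq N_\diamond\cap N_M$ and*
$$N(C_1\cap C_2;\bar x)\subseteq N(C_1;\bar x)+N(C_2;\bar x)$$
*whenever $\bar x$ is a* (DIP) *point for $C_1,C_2$.*

*Proof.* The cone $N_l$ has these properties by Lemma 2.6(a), Proposition 3.3 and Theorem 2.8. Suppose $N$ has them, and split $C$ as in Theorem 5.2. Then $N_\diamond(C_2;\bar x)=\{0\}$, and so
$$N(C;\bar x)\subseteq N_M(C_1;\bar x)+N_\diamond(C_2;\bar x)=N_l(C;\bar x).\qquad\square$$

## 6. Equality constraints

For a constraint $h(x)=0$, the normal cone estimates in [10, Theorem 2.12] assume $0\notin\partial h(\bar x)\cup\partial(-h)(\bar x)$, with $\partial=\partial_l$ or $\partial=\partial_M$. For $\partial_M$ this condition is equivalent to metric regularity of $h$ around $\bar x$ [11, Chapter 9]. We show that the two conditions describe the same functions up to first order.

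Theorem 3.5 does not suffice here, because the minimum in (6) preserves descent but may create local maxima. We use a triangulation instead, arranging ascent along edges and descent across facets. The pairing of simplices is borrowed from discrete Morse theory [2].

Let $\delta(x)=\omega(\|x\|)$, with $\omega$ as in Remark 5.1. For every fixed $M$,
$$\delta(y)/\delta(x)\to1\quad\text{as }x\to0,\ \text{ uniformly for }\|y-x\|\le M\delta(x).\tag{9}$$

**Lemma 6.1.** *Consider a locally finite graph with nodes in $\mathbb R^n\setminus\{0\}$ such that $\|p-q\|\le\delta(p)$ for adjacent $p,q$. Let $b$ be 1-Lipschitz. Suppose each node $p$ near $0$ is joined by a path of at most $N$ edges to a node $q$ with $b(q)\ge b(p)+\delta(p)$. Put $a=1/(4N)$ and $K=2N+1$. Then there is a function $u$ on the nodes such that each node $p$ near $0$ satisfies*
$$b(p)-K\delta(p)\le u(p)\le b(p)$$
*and has a neighbor $p'$ with $u(p')\ge u(p)+a\delta(p)$.*

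*Proof.* Choose a ball $U$ about $0$ in which the hypothesis holds. By (9), we may assume that $\delta\le(1+1/(2K))\delta(p)$ along every path of at most $N$ edges starting at $p\in U$.

Call a path admissible if it is infinite and stays in $U$, or if it ends at its first node outside $U$. Define
$$u(p)=\sup\,\inf_i\beta_i,\qquad\beta_i=b(p_i)-a\sum_{j<i}\delta(p_j),$$
where the supremum is over admissible paths with $p_0=p$. For $p\in U$,
$$u(p)=\min\Big\{b(p),\ \max_{q\text{ adjacent to }p}u(q)-a\delta(p)\Big\}.$$
This gives the upper bound and the neighbor $p'$.

For the lower bound, concatenate the paths in the hypothesis, stopping if we leave $U$. Along a piece starting at $q$, the number $\beta_i$ never falls more than $K\delta(q)$ below its value at $q$. Over a complete piece it gains at least $\delta(q)/2$, while $K\delta$ gains at most $\delta(q)/2$. So $\beta-K\delta$ is nondecreasing along the starting points of the pieces. Hence $\beta_i\ge b(p)-K\delta(p)$ for all $i$. □

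**Theorem 6.2.** *For a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$, the following are equivalent.*

(a) $0\notin\partial_lh(\bar x)\cup\partial_l(-h)(\bar x)$.

(b) *There is a Lipschitz function $g\sim h$ with $0\notin\partial_Mg(\bar x)\cup\partial_M(-g)(\bar x)$.*

*Proof.* Formula (7) shows that (b) implies (a). Assume (a), with $\bar x=0$, $h(0)=0$ and $h$ 1-Lipschitz. By Lemma 3.2 there is $c\in(0,1/2]$ such that $\varphi$ and $-\varphi$ have slope at least $2c$ everywhere, for all $\varphi\in\mathcal T(h)$. All slopes are now taken along $\mathbb R^n$.

If $n=1$, each $\varphi$ is strictly monotone, with $|\varphi'|\ge2c$ almost everywhere. The values $\varphi(1)$ form the cluster set of $h(t)/t$, which is an interval. So all tangent functions are monotone in the same sense, and $0\notin\partial_\diamond h(0)$. The function $g$ of Theorem 3.5 has Clarke generalized gradient $\partial_\diamond h(0)$, and therefore satisfies (b).

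Let $n\ge2$. We proceed in four steps. All assertions concern points sufficiently near $0$, and "bounded" means bounded in terms of $n$ and $c$.

*Step 1: The triangulation.* By (T2) and (1), there are $\tau_m\downarrow0$ such that
$$\max_{\bar{\mathbb B}(x,\rho)}h\ge h(x)+c\rho,\qquad\min_{\bar{\mathbb B}(x,\rho)}h\le h(x)-c\rho\tag{10}$$
whenever $0<\|x\|\le\tau_m$ and $\|x\|/m\le\rho\le\|x\|$. With the corresponding $\delta$, (10) holds for $\delta(x)\le\rho\le\|x\|$.

Cover $\mathbb R^n\setminus\{0\}$ by the maximal closed dyadic cubes $Q$ with $\operatorname{diam}Q\le\frac14\min_Q\delta$. For $x\in Q$ we have $\delta(x)/10<\operatorname{diam}Q\le\delta(x)/4$, so the sides of touching cubes differ by a factor of at most two. Coning the minimal faces from their centers, in order of dimension, gives the usual Whitney triangulation $\mathcal K$; see [16].

In $\mathcal K$ and in its barycentric subdivision $\mathcal K'$, there are finitely many simplices up to similarity, edge lengths are comparable to $\delta$, and each simplex meets a bounded number of others.

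Apply (10) with $\rho=2\delta(x)/c$. The ball $\mathbb B(x,2\rho)$ meets a bounded number of simplices, and it stays connected when the $(n-2)$-skeleton is removed. Hence there is a bounded $N$ with the following properties.

- (i) Each vertex $p$ of $\mathcal K$ is joined by at most $N$ edges to a vertex $q$ with $h(q)\ge h(p)+\delta(p)$.
- (ii) Each $n$-simplex, with barycenter $x$, is joined by a chain crossing at most $N$ facets to one whose barycenter $y$ satisfies $h(y)\le h(x)-\delta(x)$.

*Step 2: Ascent.* By (i), Lemma 6.1 applies to the 1-skeleton of $\mathcal K$ with $b=h$. We obtain $u$, $a$, $K$ and a map $p\mapsto p'$. Call the edges $[p,p']$ *marked*.

*Step 3: Descent.* We claim that (ii) holds, with a larger bound, for chains that cross no marked facet. For $n\ge3$ no facet is marked, so let $n=2$.

Take a chain of distinct triangles from $\Delta_0$ to $\Delta_1$ as in (ii). Let $x$ be the barycenter of $\Delta_0$, and let $P$ be the set of crossed edges. Fix $J=\lceil(6K+4)/a\rceil$. For each marked edge $[p,p']\in P$, let $D_p$ be the set of vertices that reach $p$ after at most $J$ applications of $q\mapsto q'$. Let $P_p$ be the set of edges with exactly one endpoint in $D_p$.

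Since $u$ increases under $q\mapsto q'$, we have $[p,p']\in P_p$. Any other marked edge in $P_p$ has an endpoint $z$ that reaches $p$ in exactly $J$ steps. For such $z$, (9) gives
$$h(z)\le u(z)+2K\delta(x)\le u(p)+\big(2K-\tfrac12Ja\big)\delta(x)\le h(x)-2\delta(x).\tag{11}$$
The last inequality uses $u(p)\le h(p)\le h(x)+K\delta(x)$.

Let $P^*$ be the symmetric difference of $P$ and all the sets $P_p$. Its size is bounded. Each marked edge $[p,p']\in P$ cancels against its occurrence in $P_p$, so every marked edge in $P^*$ has an endpoint satisfying (11).

Every triangle has an even number of sides in each $P_p$. Thus $\Delta_0$ and $\Delta_1$ are the only triangles with an odd number of sides in $P^*$. They are therefore joined by a chain of distinct triangles crossing only edges of $P^*$. Follow this chain until it reaches $\Delta_1$ or is about to cross a marked edge. In either case the last barycenter $y$ satisfies $h(y)\le h(x)-\delta(x)$. This proves the claim.

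Now apply Lemma 6.1 with $b=-h$ to the barycenters of the $n$-simplices, two being adjacent when the simplices share an unmarked facet. Decrease $a$ and increase $K$ so that they serve for both applications. We obtain a function $w$ with $h\le w\le h+K\delta$, and for each barycenter $x$ an adjacent barycenter $x'$ with $w(x')\le w(x)-a\delta(x)$. Call the facet between $x$ and $x'$ *chosen*. No simplex is both marked and chosen.

*Step 4: The function.* The vertices of $\mathcal K'$ are the barycenters of the simplices of $\mathcal K$. Assign values to them as follows.

- At a vertex of $\mathcal K$, take $u+(K+3)\delta$, which is at least $h+3\delta$.
- At the barycenter of an $n$-simplex, take $w-(K+3)\delta$, which is at most $h-3\delta$.
- At the midpoint of a marked edge $[p,p']$, take the mean of the values at $p$ and $p'$.
- At the barycenter of a chosen facet, take the mean of the values at $x$ and $x'$.
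- At every other barycenter, take the value of $h$.

Every vertex $z$ of $\mathcal K'$ now has a neighbor whose value is higher by at least $a\delta(z)/4$, and one whose value is lower by at least that amount. Indeed, by (9) the values increase by this much on each half of a marked edge. They decrease by this much on each of the two steps from $x$ through the chosen facet to $x'$. In all remaining cases, a vertex of the simplex concerned is a higher neighbor, and the barycenter of an $n$-simplex containing it is a lower one.

Let $D$ bound the vertex degrees in $\mathcal K'$, and enumerate the vertices. Change the value at each $z$ in turn by at most $a\delta(z)/20$, so that it differs by at least $a\delta(z)/(40D)$ from the values at all earlier neighbors. This is possible because the forbidden values fill at most half of the available interval. The higher and lower neighbors found above remain higher and lower.

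Extend these values affinely over the simplices of $\mathcal K'$ to a function $g$, and put $g(0)=0$. Then $g-h=O(\delta)$, so $g\sim h$. On each simplex the vertex values differ by $O(\delta)$. Since there are finitely many shapes, $g$ is Lipschitz near $0$.

Along every edge of $\mathcal K'$, the rate of change of $g$ is at least some fixed $c'>0$ in absolute value. A nonzero point that is not a vertex lies in the relative interior of a simplex of positive dimension, so it can move both ways parallel to an edge. A vertex has a higher and a lower neighbor. Thus $g$ and $-g$ have slope at least $c'$ at every small $x\ne0$. At $0$ their slopes are at least $2c$, by (3). This proves (b). □

Write $\partial^0f(\bar x)=\partial f(\bar x)\cup(-\partial(-f)(\bar x))$ for the symmetric version of a subdifferential.

**Corollary 6.3.** *On $\mathbb R^n$ we have $\partial_l^0f(\bar x)=\bigcap_{g\sim f}\partial_M^0g(\bar x)$, where $g$ runs over locally Lipschitz functions. Moreover, $\partial_l^0$ is the largest subdifferential that obeys the sum rule and is contained in $\partial_\diamond$ and $\partial_M^0$.*

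*Proof.* Apply Theorem 6.2 to $f-\langle v,\cdot\rangle$ to obtain the formula. By Proposition 3.3 and the identity $\partial_\diamond(-f)=-\partial_\diamond f$, the subdifferential $\partial_l^0$ has the stated properties. That it is the largest follows as in Theorem 3.6. □

**Remark 6.4.** Two questions are left open. We do not know whether the intersection in (7) is always attained by one function when $X$ is nonseparable. Nor do we know whether one function $g\sim h$ on $\mathbb R^n$ can always satisfy both $\partial_Mg(\bar x)=\partial_lh(\bar x)$ and $\partial_M(-g)(\bar x)=\partial_l(-h)(\bar x)$.
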